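# A note on an elementary proof of the convergence rate of bootstrap kernel density estimation with small re-sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mojirsheibani (2021) showed that the bootstrap approximates the distribution of the maximal deviation of a kernel density estimator at a polynomial rate, even when the re-sample size $m$ is a small power of the sample size $n$. We give a short, self-contained proof. Suppose that the density is positive on a compact interval and Lipschitz near it, that the kernel is continuously differentiable with compact support, and that the bandwidth is $n^{-\delta}$ and $m=\lfloor n^{\nu}\rfloor$, where $0<\delta<\nu<1$. We show that the error is $\mathcal O\big(n^{-(\nu-\delta)/8}(\log n)^{3/2}+n^{-\delta}\log n\big)$, with or without studentization. Strong approximations and extreme value theory are replaced by an algebraic identity for the logistic function.

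*Keywords:* Kernel, bootstrap, maximal deviation, Lindeberg's method, logistic function.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) with distribution $F$ and density $f$, and let $f_n(t)=(nh)^{-1}\sum_{i=1}^nK((t-X_i)/h)$ be the kernel estimator of $f$. The normalized maximal deviation of $f_n$ over an interval has a double-exponential limit (Bickel and Rosenblatt (1973)), but the convergence is only logarithmic. Mojirsheibani (2021) proved that the bootstrap attains a polynomial rate with re-samples far smaller than $n$. That proof rests on three deep results: the strong approximation of Komlós et al. (1975), its bootstrap version due to Csörgő et al. (2000), and the expansion of Konakov and Piterbarg (1984) for the supremum of a Gaussian process.

Other routes to such rates are known. For $m=n$, Neumann (1998) couples the estimator with its bootstrap version. Closest to this note is the method of Chernozhukov et al. (2013, 2014a, 2014b, 2016, 2017), who discretize the supremum, compare it with a Gaussian maximum, and apply an anti-concentration inequality. We follow the same plan, but quote none of their theorems.

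The difficulty in this plan is the Gaussian comparison. If the third-order error is bounded through the largest coordinate of each summand, the result is of order $(mh^3)^{-1/2}$, whereas we know only that $mh\to\infty$. The cited work gets past this with estimates for the third derivatives of a smoothed maximum, their stability under shifts, and a truncation of the summands. Here these steps are replaced by the factorization $1+U^3=(1+U)(1-U+U^2)$. The resulting expansion is valid for increments of every size, and its remainder involves one coordinate at a time. It also absorbs the mismatch between the bootstrap and true covariances, so one argument treats the original and the bootstrap statistics, studentized or not.

Several ingredients are borrowed. The replacement scheme is due to Lindeberg (1922), and it was applied to smoothed maxima by Chatterjee (2005). The logistic test function is used by Chernozhukov et al. (2026), who trace it to McFadden and to Gao and Zhang. Lemma 2 is a version of the anti-concentration inequality of Chernozhukov et al. (2015), and a proof by Gaussian integration by parts also appears in arXiv:2612.24214. Lemma 3 is a crude form of known high-dimensional central limit theorems. Our contribution is the algebraic treatment of the replacement step in Lemma 1, which we have not seen elsewhere, and the short complete proof that it permits.

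## 2 Main results

### 2.1 The setup and the background

Fix $a<b$. We work under the following assumptions.

**Assumption (F).** The density $f$ is positive on $[a,b]$ and Lipschitz on $[a-\varepsilon,b+\varepsilon]$ for some $\varepsilon>0$.

**Assumption (K).** The kernel $K$ is bounded and continuously differentiable, with $\int K(u)\,du=1$, $\int|uK(u)|\,du<\infty$ and $\int (K'(u))^2du<\infty$. In addition, either $u^2K(u)$ or $f(u)$ is bounded on $\mathbb R$.

Every continuously differentiable kernel with compact support and integral one satisfies (K).

Let $f_{mn}$ be the kernel estimator, with the same bandwidth $h$, computed from $m$ draws with replacement from $X_1,\dots,X_n$. Put $\lambda=\int K^2(u)\,du$ and

$$\ell_h=\Big[2\log\frac{b-a}{h}+\log\Big(\frac1\lambda\int (K'(u))^2du\Big)-2\log(2\pi)\Big]^{1/2}.$$

We use only the fact that $\ell_h>0$ for small $h$. With suprema over $t\in[a,b]$, the statistics of interest are

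$$M_n=\ell_h\sup_t\frac{\sqrt{nh}\,|f_n(t)-Ef_n(t)|}{\sqrt{\lambda f(t)}}-\ell_h^2,\qquad \widehat M_n=\ell_h\sup_t\frac{\sqrt{nh}\,|f_n(t)-Ef_n(t)|}{\sqrt{\lambda f_n(t)}}-\ell_h^2,$$

$$M_{mn}=\ell_h\sup_t\frac{\sqrt{mh}\,|f_{mn}(t)-f_n(t)|}{\sqrt{\lambda f_n(t)}}-\ell_h^2,\qquad \widehat M_{mn}=\ell_h\sup_t\frac{\sqrt{mh}\,|f_{mn}(t)-f_n(t)|}{\sqrt{\lambda f_{mn}(t)}}-\ell_h^2 .$$

If the estimator under a square root is not positive throughout $[a,b]$, we set the statistic equal to $+\infty$. Any other convention would do. Throughout, $h=n^{-\delta}$ and $m=\lfloor n^\nu\rfloor$. The following is Theorem 2 of Mojirsheibani (2021).

**Theorem 1** *Suppose that $f^{1/2}$ is positive and Lipschitz on $[a,b]$, that $f$ has bounded derivatives up to order $s\ge1$ near $[a,b]$, and that $K$ is a finite kernel of order $s+1$ with a continuous, square-integrable derivative. If $(1+2s)^{-1}<\delta<1/3$ and $\delta<\nu<1$, then there are constants $\alpha,\beta>0$ such that*

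$$\sup_x\big|P\{\widehat M_{mn}\le x\}-P\{\widehat M_n\le x\}\big|\quad\text{and}\quad \sup_x\big|P\{M_{mn}\le x\}-P\{M_n\le x\}\big|$$

*are both $\mathcal O(n^{-\alpha}(\log n)^{3/2})+\mathcal O(n^{-\beta})$.*

We take "finite" in its usual sense for kernels, namely compactly supported. The hypotheses of Theorem 1 then imply (F) and (K). If the word is read as "bounded", the last sentence of (K) has to be added. It serves only to obtain (6) below, whose first half is a bias bound that the original proof also uses.

The next result therefore contains Theorem 1, with $\alpha=(\nu-\delta)/8$ and any $\beta\in(0,\delta)$.

**Theorem 2** *Suppose that (F) and (K) hold and that $0<\delta<\nu<1$. Put*

$$r_n=n^{-(\nu-\delta)/8}(\log n)^{3/2}+n^{-\delta}\log n .$$

*Then*

*(i)* $\quad\sup_x\big|P\{\widehat M_{mn}\le x\}-P\{\widehat M_n\le x\}\big|=\mathcal O(r_n)$,

*(ii)* $\quad\sup_x\big|P\{M_{mn}\le x\}-P\{M_n\le x\}\big|=\mathcal O(r_n)$.

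*Moreover, outside an event of probability $\mathcal O(n^{-2})$, both bounds hold with a non-random constant when the distributions of $\widehat M_{mn}$ and $M_{mn}$ are taken conditionally on $X_1,\dots,X_n$.*

We shall use two textbook facts.

* *Bernstein's inequality.* If $\zeta_1,\dots,\zeta_n$ are i.i.d. and centered, with $|\zeta_i|\le B$ and variance at most $v$, then $P\{|n^{-1}\sum_i\zeta_i|>y\}\le2\exp\{-ny^2/(2v+2By/3)\}$ for all $y>0$.
* *Gaussian integration by parts.* If $Z$ is a centered Gaussian vector and $\varphi$ is bounded with a bounded continuous gradient, then $E[Z_j\varphi(Z)]=\sum_kE(Z_jZ_k)\,E[\partial_k\varphi(Z)]$.

We start with three lemmas. For $w\in\mathbb R^p$, define

$$\Psi(w)=\frac1{1+\sum_{j=1}^pe^{w_j}},\qquad \pi_j(w)=e^{w_j}\Psi(w),\qquad\text{so that}\quad \sum_j\pi_j(w)=1-\Psi(w)\le1 .$$

**Lemma 1** *For all $w,y\in\mathbb R^p$, with $\pi_j=\pi_j(w)$,*

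$$\Big|\Psi(w+y)-\Psi(w)\Big[1-\sum_j\pi_jy_j-\frac12\sum_j\pi_jy_j^2+\Big(\sum_j\pi_jy_j\Big)^2\Big]\Big|\le4\sum_j\pi_j|y_j|^3e^{3|y_j|}.$$

*Proof.* Put $U=\sum_j\pi_j(e^{y_j}-1)$. Then $1+U=\Psi(w)+\sum_j\pi_je^{y_j}=\Psi(w)/\Psi(w+y)$. Multiplying $1+U^3=(1+U)(1-U+U^2)$ by $\Psi(w+y)$ gives

$$\Psi(w+y)=\Psi(w)(1-U+U^2)-\Psi(w+y)\,U^3. \tag{1}$$

Let $A=\sum_j\pi_jy_j$, $\tau_j=|y_j|e^{|y_j|}$ and $\rho=\sum_j\pi_j\tau_j^3$. For $k=1,2,3$, the first $k$ terms of the exponential series approximate $e^{y_j}$ to within $\tau_j^k$, and Hölder's inequality gives $\sum_j\pi_j\tau_j^k\le\rho^{k/3}$. Hence

$$|U|,\,|A|\le\rho^{1/3},\qquad |U-A|\le\rho^{2/3},\qquad\Big|U-A-\frac12\sum_j\pi_jy_j^2\Big|\le\rho .$$

In particular, $|U^2-A^2|\le2\rho$ and $|U|^3\le\rho$. Insert these bounds in (1) and use $0\le\Psi\le1$. □

In the next two lemmas, $Z$ is a centered Gaussian vector in $\mathbb R^p$, $p\ge2$, with unit variances and a possibly singular covariance matrix. We write $G(x)=P\{\max_jZ_j\le x\}$ and $\mathbf 1=(1,\dots,1)$.

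**Lemma 2** *The function $G$ is Lipschitz with constant $\sqrt{2\log(2p)}$.*

*Proof.* For $\theta>0$ let $H(x)=E\Psi(\theta(Z-x\mathbf 1))$. Below, $\Psi$ and $\pi_j$ are evaluated at $\theta(Z-x\mathbf 1)$. Since $\partial_k\Psi=-\Psi\pi_k$, we have $H'(x)=\theta E[\Psi(1-\Psi)]\ge0$. Since $\partial_k\pi_j=\pi_j(I\{j=k\}-\pi_k)$ and $E(Z_jZ_k)\le1=EZ_j^2$, integration by parts gives

$$E\sum_jZ_j\pi_j=\theta E\Big[\sum_j\pi_j-\sum_{j,k}E(Z_jZ_k)\pi_j\pi_k\Big]\ge\theta E\big[(1-\Psi)-(1-\Psi)^2\big]=H'(x).$$

The left side is at most $E\max_j|Z_j|$. By Jensen's inequality, $\exp(zE\max_j|Z_j|)\le2pe^{z^2/2}$ for all $z>0$, so $E\max_j|Z_j|\le\sqrt{2\log(2p)}$. Finally, $H(x)\to G(x)$ as $\theta\to\infty$, because $P\{\max_jZ_j=x\}=0$. □

**Lemma 3** *Let $S=Y_1+\dots+Y_N$ be a sum of i.i.d. centered vectors in $\mathbb R^p$. Suppose that $N^{-1/2}\le\kappa\le1$ and that, for all $j$ and $k$,*

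$$|Y_{1j}|\le\kappa,\qquad |E(S_jS_k)-E(Z_jZ_k)|\le\kappa .$$

*Then, with an absolute constant $C$,*

$$\sup_x\big|P\{\max_jS_j\le x\}-G(x)\big|\le C\kappa^{1/4}\big(\log(p/\kappa)\big)^{3/2}.$$

*Proof.* Put $\theta=\kappa^{-1/4}$ and $\Psi_x(w)=\Psi(\theta(w-x\mathbf 1))$. Let $Y_1',\dots,Y_N'$ be independent copies of $Z/\sqrt N$, independent of the $Y_i$, and let $W_i=\sum_{l<i}Y_l+\sum_{l>i}Y_l'$. Then

$$E\Psi_x(S)-E\Psi_x(Z)=\sum_{i=1}^NE\big[\Psi_x(W_i+Y_i)-\Psi_x(W_i+Y_i')\big].$$

In the $i$th term, condition on $W_i$ and apply Lemma 1 with $w=\theta(W_i-x\mathbf 1)$, once for $y=\theta Y_i$ and once for $y=\theta Y_i'$. The weights $\pi_j$ are now fixed and have sum at most one. The constant terms cancel, the linear terms have mean zero, and the means of the quadratic terms differ by at most $\frac32\theta^2\kappa/N$. For the remainders, note that $\theta/\sqrt N\le\theta\kappa\le1$ and $EY_{ij}^2\le2/N$. Thus

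$$E\big[|\theta Y_{ij}|^3e^{3|\theta Y_{ij}|}\big]\le\frac{2e^3\theta^3\kappa}{N},\qquad E\big[|\theta Y_{ij}'|^3e^{3|\theta Y_{ij}'|}\big]\le\frac{\theta^3\kappa}{N}\,E\big[|Z_1|^3e^{3|Z_1|}\big].$$

Summing over $i$ yields

$$\sup_x|E\Psi_x(S)-E\Psi_x(Z)|\le C\theta^3\kappa=C/\theta. \tag{2}$$

Now let $\eta=\theta^{-1}\log(p\theta)$. The definition of $\Psi$ shows that

$$I\{\max_jw_j\le x-\eta\}-1/\theta\ \le\ \Psi_x(w)\ \le\ I\{\max_jw_j\le x+\eta\}+1/\theta. \tag{3}$$

Using (2) and (3) at $x-\eta$ and at $x+\eta$, we find

$$G(x-2\eta)-C/\theta\le P\{\max_jS_j\le x\}\le G(x+2\eta)+C/\theta .$$

Lemma 2 completes the proof. □

**PROOF OF THEOREM 2**

We take $n$ large and put $\kappa=(mh)^{-1/2}$, which is of exact order $n^{-(\nu-\delta)/2}$. The positive constants $C$ and $c$, and those implied by $\mathcal O$, depend only on $f,K,a,b,\delta,\nu$.

*Step 1: Notation and a grid.* Let $K_t(x)=K((t-x)/h)$. For any distribution $Q$ on $\mathbb R$, write $Q\varphi=\int\varphi\,dQ$ and

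$$f_Q(t)=h^{-1}QK_t,\qquad c_Q(t,u)=h^{-1}Q(K_tK_u)-hf_Q(t)f_Q(u).$$

Thus $hc_Q(t,u)$ is the covariance of $K_t$ and $K_u$ under $Q$. Also $f_F=Ef_n$, and $f_{F_n}=f_n$ for the empirical distribution $F_n$.

Let $T=\{a+j(b-a)n^{-7}:1\le j\le n^7\}$, and let $\bar t$ be a point of $T$ nearest to $t\in[a,b]$. By the Cauchy–Schwarz inequality, $|K(v)-K(v')|\le C|v-v'|^{1/2}$. Therefore, for every $Q$,

$$|f_Q(t)-f_Q(\bar t)|\le Ch^{-3/2}n^{-7/2}\le Cn^{-2}. \tag{4}$$

Next, for $k=1,2$ and uniformly in $t\in[a,b]$,

$$h^{-1}F(K_t^k)-f(t)\int K^k(v)\,dv=\int K^k(v)\,[f(t-hv)-f(t)]\,dv=\mathcal O(h). \tag{5}$$

Indeed, the range $|hv|\le\varepsilon$ contributes at most $Ch\int|vK(v)|\,dv$, by (F). The integral of $|K|$ over $|hv|>\varepsilon$ is $\mathcal O(h)$. This disposes of the term $f(t)$ on that range, and also of $f(t-hv)$ if $f$ is bounded. Otherwise $|K(v)|\le Ch^2$ there, while $\int f(t-hv)\,dv=1/h$.

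With $\sigma^2(t)=c_F(t,t)$, it follows from (5) that, uniformly on $[a,b]$,

$$f_F(t)=f(t)+\mathcal O(h),\qquad\sigma^2(t)=\lambda f(t)+\mathcal O(h). \tag{6}$$

In particular, $c\le\sigma(t)\le C$.

*Step 2: The empirical distribution is close to $F$.* Call $Q$ *regular* if

$$|Q\varphi-F\varphi|\le h\kappa\quad\text{for }\varphi=K_t\text{ and }\varphi=K_tK_u,\quad\text{for all }t,u\in T.$$

Clearly $F$ is regular. Each of these functions $\varphi$ is bounded by $C$ and has $F\varphi^2\le Ch$, by (5). Since $nh\kappa^2=n/m\ge n^{1-\nu}$, Bernstein's inequality gives

$$P\{F_n\text{ is not regular}\}\le4n^{14}\exp(-cn^{1-\nu})=\mathcal O(n^{-2}). \tag{7}$$

By (4) and (6), every regular $Q$ satisfies

$$\sup_{a\le t\le b}|f_Q(t)-f(t)|\le C(h+\kappa),\qquad\max_{t,u\in T}|c_Q(t,u)-c_F(t,u)|\le C\kappa. \tag{8}$$

*Step 3: One Gaussian approximation for all four statistics.* Let $Z$ be a centered Gaussian vector with the same covariance as $\big(\pm K_t(X_1)/(\sqrt h\,\sigma(t))\big)_{t\in T}$, where both signs are included. It has $p=2n^7$ coordinates, each of variance one. Let $G$ be the distribution function of its largest coordinate.

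Fix a regular $Q$ and $N\in\{m,n\}$. Let $\hat f$ be the kernel estimator based on i.i.d. observations $\xi_1,\dots,\xi_N$ from $Q$. Let $g$ be any one of $f$, $f_Q$ and $\hat f$, and define

$$D(t)=\sqrt{Nh}\,\big[\hat f(t)-f_Q(t)\big],\qquad R=\sup_{a\le t\le b}\frac{|D(t)|}{\sqrt{\lambda g(t)}},\qquad V=\max_{t\in T}\frac{|D(t)|}{\sigma(t)}.$$

We claim that

$$\sup_x|P\{R\le x\}-G(x)|\le Cr_n. \tag{9}$$

The variable $V$ is the largest coordinate of $Y_1+\dots+Y_N$, where

$$Y_i=\Big(\pm\frac{K_t(\xi_i)-QK_t}{\sqrt{Nh}\,\sigma(t)}\Big)_{t\in T}.$$

The coordinates of $Y_i$ are bounded by $C\kappa$, and $N^{-1/2}\le\kappa$. By (8), the covariances of the sum differ from those of $Z$ by at most $C\kappa$. Lemma 3, with $C\kappa$ in place of $\kappa$, gives

$$\sup_x|P\{V\le x\}-G(x)|\le C\kappa^{1/4}(\log n)^{3/2}\le Cr_n. \tag{10}$$

Put $L=4\sqrt{\log n}$. Since $1-G(L)\le pe^{-L^2/2}=2/n$, (10) implies that $P\{V>L\}\le Cr_n$.

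By (4), $|D(t)-D(\bar t)|\le Cn^{-3/2}\le Ch$. On the event $\{V\le L\}$ we therefore have $|D|\le CL$, and so $|\hat f-f_Q|\le CL\kappa$, throughout $[a,b]$. Together with (6), (8) and (F), this shows that on this event, for each choice of $g$,

$$\lambda g(t)=\sigma^2(\bar t)\,\big[1+\mathcal O(h+L\kappa)\big],\qquad a\le t\le b .$$

In particular $g$ is positive there, and $|R-V|\le\gamma:=CL(h+L\kappa)$. Consequently,

$$P\{V\le x-\gamma\}-P\{V>L\}\le P\{R\le x\}\le P\{V\le x+\gamma\}+P\{V>L\}.$$

Now (9) follows from (10) and Lemma 2, because

$$\gamma\sqrt{2\log(2p)}\le C\big(h\log n+\kappa(\log n)^{3/2}\big)\le Cr_n .$$

*Step 4: Conclusion.* Each of the four statistics has the form $\ell_hR-\ell_h^2$.

* Taking $Q=F$ and $N=n$ gives $M_n$ when $g=f$, and $\widehat M_n$ when $g=\hat f$.
* Conditionally on the data, taking $Q=F_n$ and $N=m$ gives $M_{mn}$ when $g=f_Q$, and $\widehat M_{mn}$ when $g=\hat f$.

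By (9), whenever $F_n$ is regular, all four distribution functions are uniformly within $Cr_n$ of the same non-random function $x\mapsto G(\ell_h+x/\ell_h)$. In view of (7), this proves the conditional statement. Taking expectations and using (7) again proves (i) and (ii). □

**Concluding Remarks.** The argument never identifies $G$, which is why no extreme value theory is needed. Since the statistics are centered at $Ef_n$ and $f_n$, the order of the kernel and the higher derivatives of $f$ play no role, and neither do the restrictions $(1+2s)^{-1}<\delta<1/3$. We do not claim that the rate $r_n$ is sharp. Much more precise Gaussian approximations for maxima, with far longer proofs, are given by Chernozhukov et al. (2026) and Lopes and Masini (2026).
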